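# How Many Subsets Does Multiple-Prediction-Powered Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-prediction-powered inference (MultiPPI) divides a budget among all subsets of $k$ autoraters. Unless $k$ is small, it has to be run on a shorter *menu* of subsets. We ask how long a menu must be if, given $\alpha$ times the budget, it is to match full MultiPPI whenever the raters' correlation matrix has smallest eigenvalue at least $\gamma$. For every cost that depends on the number of raters queried, we determine this length up to a polynomial factor. For power-law costs, its growth rate is an explicit rate–distortion function. With equal additive prices, $k$ subsets suffice when $\alpha\ge1/\gamma$, and exponentially many are needed otherwise. Under any power-law batch discount, exponentially many are needed for every $\alpha$. We also find the exact worst-case variance penalty, under additive costs, of the restricted estimator of Cowen-Breen et al. (2026), whose analysis they left open. Unless NP = RP, no polynomial-time procedure has a smaller worst-case penalty, even if it knows the covariance and queries adaptively.

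## 1 Introduction

The mean of an expensive label can be estimated more accurately with the help of cheap automatic raters. When there are several raters, it matters which of them are run on the same input, because their errors may cancel. The MultiPPI estimator of Cowen-Breen et al. (2026) exploits this by choosing a sample size for every subset of raters. It is minimax optimal when the covariance is known, and its sample sizes solve a convex program.

That program has a variable for each subset, so its size is exponential in the number $k$ of raters. Prompts, reasoning lengths and debate formats can easily make $k$ large. Cowen-Breen et al. therefore also try a *restricted* estimator, which queries the raters either one at a time or all together. It does well in their experiments, and they leave a guarantee for it open (their Appendix D.4).

We study the whole range between these two menus. How much does each enlargement of the menu buy, and how many subsets does a given guarantee require? The answer depends on the costs and on the smallest eigenvalue $\gamma$ of the raters' correlation matrix. Our contributions are the following.

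- We find the **size of the smallest sufficient menu**, within a factor $2k^7$. The result holds for every $k$, budget factor $\alpha$, eigenvalue bound $\gamma$, and cost of the form $c_I=g(|I|)$. For power-law costs we obtain the exact exponential rate.
- We show that under additive costs the **worst-case variance penalty of the restricted estimator** is exactly
$$\Lambda(\gamma,v)=\left(\frac{1+\sqrt{\gamma v}}{\sqrt\gamma+\sqrt v}\right)^2,$$
where $v$ is the fraction of the label's variance that the raters leave unexplained. No menu of subexponential size does better.
- We prove that **improving on $\Lambda$ is NP-hard**, even for a method that chooses its subsets after seeing the covariance.

## 2 Related work

MultiPPI extends prediction-powered inference (Angelopoulos et al., 2023) to several predictors with different costs. The same allocation problem underlies the multilevel best linear unbiased estimator of Schaden and Ullmann (2020). Conic formulations were given by Sagnol (2011) and Croci et al. (2023). Schaden and Ullmann keep the program small by capping the size of the subsets, and support the cap numerically. Croci et al. point out that model selection with integer sample sizes is a hard mixed-integer problem. We know of no earlier bounds on the size of a menu with a given guarantee, and of no inapproximability result for the continuous program.

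When $\gamma=0$, our problem turns out to be one about covering designs (Erdős and Spencer, 1974). The relevant covering numbers also govern approximate exhaustive search (Esmer et al., 2022). When $\gamma>0$, partial overlaps between subsets carry information. Our construction then combines the type-covering argument of rate–distortion theory (Berger, 1971) with an $\epsilon$-net argument (Haussler and Welzl, 1987). The elementary inequality behind Theorem 5(a) appears in the analysis of subset selection by Das and Kempe (2011).

Finding a single good subset of regressors is known to be hard (Natarajan, 1995; Foster et al., 2015). Lin et al. (2026) tie this hardness to the condition number under a small-set expansion hypothesis. An allocation may mix subsets of all sizes fractionally, so those results do not give our lower bound. Our reduction borrows two devices: the encoding of label cover by linear equations (Arora et al., 1997), and the use of color permutations to turn one solution into a partition into solutions (Feige et al., 2002).

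## 3 Preliminaries

Let $Y$ be the gold label and $X=(X_1,\dots,X_k)$ the raters' scores. The target is $\mathbb E[Y]$. We scale each $X_i$ to unit variance and write $C\succ0$ for the correlation matrix of $X$. We decompose $Y=\beta^\top X+Z$, where $Z$ is uncorrelated with $X$ and has variance $\sigma^2>0$. The unexplained fraction is $v=\sigma^2/\operatorname{Var}Y$.

We use the setting of the experiments of Cowen-Breen et al. There are $N$ fully labeled samples and a budget $B>0$ for further rater queries. Running a nonempty subset $I\subseteq[k]$ on a fresh input costs $c_I>0$. An allocation $n=(n_I)$ is feasible if $\sum_I c_In_I\le B$. As in their conic programs, the $n_I$ are nonnegative reals.

Let $C_I^\dagger$ be the inverse of the principal submatrix of $C$ on $I$, padded with zeros. In the coordinates $(Z,X)$, their Equation (7) gives the variance of the best linear unbiased estimator as
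$$V(n)=\frac{\sigma^2}{N}+\beta^\top\big(NC^{-1}+F(n)\big)^{-1}\beta,\qquad F(n)=\sum_I n_IC_I^\dagger. \tag{1}$$

A *menu* is a nonempty family $\mathcal I$ of nonempty subsets of $[k]$. Let $\mathcal V_B(\mathcal I)$ be the minimum of $V$ over feasible allocations supported on $\mathcal I$. We write $\mathcal V_B$ when all subsets are allowed. The *restricted menu* is $\mathcal I_{\rm res}=\{\{1\},\dots,\{k\},[k]\}$. Costs are *additive* if $c_I=\sum_{i\in I}c_{\{i\}}$. Logarithms are natural.

## 4 The smallest sufficient menu

A menu may depend on the costs, but it is fixed before the covariance is known.

**Definition 1.** Let $\alpha\ge1$ and $0\le\gamma\le1$. A menu $\mathcal I$ is **$(\alpha,\gamma)$-sufficient** if $\mathcal V_{\alpha B}(\mathcal I)\le\mathcal V_B$ for every $\beta$ and every nonsingular correlation matrix $C\succeq\gamma\,\mathrm{Id}$.

By Lemma 7, this property does not depend on $N$ or $B$.

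**Question 1.** *What is the size $M_k(\alpha,\gamma)$ of the smallest $(\alpha,\gamma)$-sufficient menu?*

We reduce this to a question in which no covariance appears. Put $\rho(0,s)=0$, $\rho(s,s)=1$, and
$$\rho(r,s)=\frac{\gamma\,r/s}{1-(1-\gamma)\frac{r-1}{s-1}}\qquad(1\le r<s).$$
This is the worst-case share of the information of $s$ raters that a random $r$ of them retain on average. We say that $J$ **serves** $I$ if
$$\alpha\,\rho(|I\cap J|,|I|)\ \ge\ c_J/c_I .$$

**Question 2.** *How likely is a random subset to serve a given one?*

We show next that the two questions have essentially the same answer. Proofs are collected in Appendix A.

### 4.1 A characterization for every $k$

Suppose that $c_I=g(|I|)$ for some positive function $g$. This includes equal prices, per-input overheads, batch discounts and superadditive burdens. Let $p_{s,t}$ be the probability that a uniformly random $t$-subset of $[k]$ serves a fixed $s$-subset. It is a hypergeometric tail probability. Define
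$$H_k(\alpha,\gamma)=\max_{1\le s\le k}\ \min_{1\le t\le k}\ \frac1{p_{s,t}} .$$
This is finite, since every set serves itself.

**Theorem 2 (Size of the smallest menu).** *For all $k$, $g$, $\alpha\ge1$ and $\gamma\in[0,1]$,*
$$H_k(\alpha,\gamma)\ \le\ M_k(\alpha,\gamma)\ \le\ 2k^7H_k(\alpha,\gamma).$$

The upper bound needs more than one serving set for each $I$, because the raters that this set misses may be the important ones. We show that polynomially many random serving sets handle all covariances at once, with no loss in $\alpha$.

When $\gamma=0$, one serving set is enough and the costs can be arbitrary.

**Proposition 3.** *For any positive costs, $\mathcal I$ is $(\alpha,0)$-sufficient if and only if every $I$ is contained in some $J\in\mathcal I$ with $c_J\le\alpha c_I$.*

So without an eigenvalue bound, the restricted menu needs a budget factor of exactly $k/2$ when $c_I=|I|$ and $k\ge2$. With unequal additive prices, the factor is unbounded already for three raters.

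For $c_I=|I|$, taking $s=\lfloor k/(e\alpha)\rfloor$ gives $M_k(\alpha,0)\ge e^{s}$. Every menu of polynomial size therefore needs a factor $\Omega(k/\log k)$. For fixed $\alpha>1$, the covering number in Proposition 3 has exponential base $1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$ (Esmer et al., 2022). Doubling the budget thus reduces $2^k$ subsets to about $1.25^k$.

### 4.2 The exponential rate

Now let $c_I=|I|^\kappa$ with $0<\kappa\le1$. The case $\kappa=1$ is equal additive prices, and $\kappa<1$ is a batch discount.

For a pair of random bits $(\xi,\zeta)$, neither of them almost surely zero, write
$$\mathrm{prec}=\mathbb P(\xi=1\mid\zeta=1),\qquad \mathrm{rec}=\mathbb P(\zeta=1\mid\xi=1).$$
Here $\xi$ records whether a rater belongs to the ideal subset, and $\zeta$ whether it belongs to the menu's substitute. Call the pair *admissible* if
$$\alpha\gamma\;\mathrm{prec}^{\kappa}\,\mathrm{rec}^{1-\kappa}+(1-\gamma)\,\mathrm{rec}\ \ge\ 1. \tag{2}$$
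With $\mathrm{MI}$ denoting mutual information, let
$$E=\sup_{0<p\le1}\ \inf\big\{\mathrm{MI}(\xi;\zeta):\ (\xi,\zeta)\text{ admissible},\ \mathbb P(\xi=1)=p\big\}.$$

**Theorem 4 (Growth rate).** *Fix $\alpha\ge1$ and $\gamma,\kappa\in(0,1]$. If $\kappa=1$ and $\alpha\ge1/\gamma$, then $M_k(\alpha,\gamma)\le k$. In every other case,*
$$\lim_{k\to\infty}\frac1k\log M_k(\alpha,\gamma)=E>0 .$$
*For $\kappa=1$ and $\alpha<1/\gamma$, put $\phi=(1-\alpha\gamma)/(1-\gamma)$. Then $\phi/(e^2\alpha)\le E\le\log(1+\phi)$.*

With equal prices, the required size jumps from at most linear to exponential at $\alpha=1/\gamma$, and the exponent vanishes linearly at this threshold. With a batch discount, no subexponential menu achieves any constant factor, even for uncorrelated raters.

## 5 Optimality of the restricted estimator

### 5.1 The exact variance penalty

We now compare the restricted and full estimators at the same budget.

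**Theorem 5.** *Fix $\gamma,v\in(0,1)$, and consider instances with $C\succeq\gamma\,\mathrm{Id}$ and unexplained fraction $v$.*

*(a) For all additive costs, the menu of singletons is $(1/\gamma,\gamma)$-sufficient, and*
$$\mathcal V_B(\mathcal I_{\rm res})\le\Lambda(\gamma,v)\,\mathcal V_B .$$

*(b) Let $c_I=|I|$, and let $\mathcal I_k$ be any menus with $|\mathcal I_k|=e^{o(k)}$. With the supremum taken over these instances and over $N$ and $B$,*
$$\liminf_{k\to\infty}\ \sup\ \frac{\mathcal V_B(\mathcal I_k)}{\mathcal V_B}\ \ge\ \Lambda(\gamma,v).$$

The bound in (a) is independent of the number of raters, their prices and the budget. For $\gamma=0.2$, the penalty is at most $4.2\%$ when $v=0.9$, and at most $31\%$ when $v=0.5$. By (b), adding every subset of size $o(k)$ to the menu does not improve the worst case.

### 5.2 Methods that see the covariance

An algorithm could inspect $C$ and $\beta$ before choosing its subsets. It could also choose each query after seeing the earlier answers.

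For unit prices, define an *adaptive procedure* as follows. It receives $(C,\beta,\sigma^2,N,B)$ and the $N$ labeled samples. It then makes at most $B$ queries, each for one rater on one new or previously used input, and outputs an estimate. It may be randomized, nonlinear and biased. It is *efficient* if it runs in time polynomial in $N$, $B$ and the length of the instance, reading its observations bit by bit.

**Theorem 6 (Hardness).** *Fix rational $\gamma,v\in(0,1)$ and constants $1\le\Lambda'<\Lambda(\gamma,v)$ and $1\le\alpha<1/\gamma$. There is a constant $K_0$ such that the following hold on rational instances with $c_I=|I|$, unexplained fraction $v$, and $\gamma\,\mathrm{Id}\preceq C\preceq K_0\,\mathrm{Id}$.*

*(a) It is NP-hard to approximate $\mathcal V_B$ within a factor $\Lambda'$.*

*(b) It is NP-hard to find an allocation with cost at most $\alpha B$ and variance at most $\mathcal V_B$.*

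*(c) Unless NP = RP, no efficient adaptive procedure has mean-squared error at most $\Lambda'\mathcal V_B$ on every such instance and every Gaussian distribution with the given covariance.*

Part (c) is a computational counterpart of the minimax theorem for MultiPPI. Requiring polynomial time costs a worst-case factor of $\Lambda$, and the restricted estimator attains this factor, up to the rounding of sample sizes.

## 6 Conclusion

The number of subsets that MultiPPI needs is determined by a covering problem, in which a substitute subset is judged by its precision and recall. Under additive costs, the restricted estimator has the best worst-case guarantee available to any small menu or efficient algorithm. These are worst-case statements, and particular rater families may allow smaller menus. We have not determined the smallest menu for unequal prices when $\gamma>0$ and $\alpha<1/\gamma$.

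## A Proofs

For $y\in\mathbb R^k$, define
$$f_y(I)=y^\top C_I^\dagger y=\max_{\operatorname{supp}z\subseteq I}\big(2y^\top z-z^\top Cz\big),\qquad h_{\mathcal I}(y)=\max_{J\in\mathcal I}\frac{f_y(J)}{c_J}. \tag{3}$$
The second expression for $f_y(I)$ shows that it increases with $I$.

### A.1 Four lemmas

**Lemma 7.** *Fix $C$, $N$, $B$ and any positive costs. Then $\mathcal V_{\alpha B}(\mathcal I)\le\mathcal V_B$ for all $\beta$ if and only if $\alpha h_{\mathcal I}(y)\ge f_y(I)/c_I$ for all $y$ and $I$.*

*Proof.* Use $\beta^\top A^{-1}\beta=\max_y(2\beta^\top y-y^\top Ay)$ in (1). The resulting objective is concave in $y$ and affine in $n$, and the feasible allocations form a compact convex set. The minimax theorem gives
$$\mathcal V_B(\mathcal I)=\frac{\sigma^2}N+\sup_y\big\{2\beta^\top y-Ny^\top C^{-1}y-Bh_{\mathcal I}(y)\big\}.$$
Comparing this formula for $(\mathcal I,\alpha B)$ with the one for the full menu proves the "if" direction.

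Conversely, suppose that $\alpha h_{\mathcal I}(y)<f_y(I)/c_I$. Put $A=NC^{-1}+(B/c_I)C_I^\dagger$ and $\beta=Ay$. Spending the whole budget on $I$ shows that $\mathcal V_B\le\sigma^2/N+y^\top Ay$. On the other hand,
$$\mathcal V_{\alpha B}(\mathcal I)-\frac{\sigma^2}N\ \ge\ 2y^\top Ay-Ny^\top C^{-1}y-\alpha Bh_{\mathcal I}(y)\ >\ y^\top Ay.\qquad\square$$

**Lemma 8.** *For any positive costs, an $(\alpha,\gamma)$-sufficient menu contains, for each $I$, a set that serves $I$.*

*Proof.* Let $s=|I|$. Suppose first that $s\ge2$ and $\gamma>0$. Give distinct raters in $I$ correlation $-(1-\gamma)/(s-1)$, and make all other pairs uncorrelated. We call this the *planted matrix* for $I$. Its smallest eigenvalue is $\gamma$, with eigenvector $y=\mathbf 1_I$. If $|I\cap J|=r$, then
$$f_y(J)=\frac r{1-(1-\gamma)\frac{r-1}{s-1}}=\rho(r,s)\,f_y(I),\qquad f_y(I)=\frac s\gamma. \tag{4}$$
The claim now follows from Lemma 7.

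If $s=1$, use $C=\mathrm{Id}$ and $y=\mathbf 1_I$. If $\gamma=0$, apply the result with $\gamma'>0$ and let $\gamma'\to0$. The menu is finite, so one set serves $I$ along a subsequence, and hence in the limit. $\square$

In the next two lemmas, $1\le r\le s=|I|$ and $R$ is a uniformly random $r$-subset of $I$. A *quadratic* is a function on the $r$-subsets of $I$ that is given by a polynomial of degree at most two in their indicator vectors.

**Lemma 9.** *For every nonsingular correlation matrix $C\succeq\gamma\,\mathrm{Id}$ and every $y$, there is a quadratic $Q\le f_y$ with $\mathbb E\,Q(R)\ge\rho(r,s)f_y(I)$.*

*Proof.* If $r=s$, take the constant $f_y(I)$. If $r<s$ and $\gamma=0$, take $Q=0$.

Otherwise let $z=C_I^\dagger y$, so that $y^\top z=z^\top Cz=f_y(I)$. Let $z_R$ be $z$ with its entries outside $R$ set to zero. By (3), for any $\tau$ the quadratic
$$Q(R)=2\tau\,y^\top z_R-\tau^2z_R^\top Cz_R$$
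is at most $f_y(R)$.

Put $\theta=(r-1)/(s-1)$. Each rater lies in $R$ with probability $r/s$, and each pair with probability $\theta r/s$. Since $C$ has unit diagonal,
$$\mathbb E\,z_R^\top Cz_R=\frac rs\big(\theta\,z^\top Cz+(1-\theta)\|z\|^2\big)\le\frac rs\Big(\theta+\frac{1-\theta}\gamma\Big)f_y(I).$$
Taking $\tau=\gamma/(1-(1-\gamma)\theta)$ gives $\mathbb E\,Q(R)\ge\tau(r/s)f_y(I)=\rho(r,s)f_y(I)$. $\square$

**Lemma 10.** *For a quadratic $Q$, let $\mathcal G_Q$ be the family of $r$-subsets on which $Q\ge\mathbb E\,Q(R)$. Then $\mathbb P(R\in\mathcal G_Q)\ge k^{-2}$. As $Q$ varies, at most $2^{k(k^2-1)}$ distinct families $\mathcal G_Q$ occur.*

*Proof.* On $r$-subsets, the constants are multiples of the sum of the coordinates. So the quadratics are spanned by the $s(s+1)/2\le k^2$ multilinear monomials of degree one or two. The quadratics of mean zero therefore form a space $\mathcal Q_0$ of dimension $d\le k^2-1$. We may assume that $Q\in\mathcal Q_0$.

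Let $\Phi(R)\in\mathbb R^d$ list the values of a basis of $\mathcal Q_0$. Since $\mathbb E\,\Phi(R)=0$, Carathéodory's theorem gives sets $R_0,\dots,R_d$ whose images under $\Phi$ have $0$ in their convex hull. Every member of $\mathcal Q_0$ is thus nonnegative on some $R_i$.

The space $\mathcal Q_0$ is invariant under permutations $\pi$ of $I$. Hence for each $\pi$ there is an $i$ with $Q(\pi R_i)\ge0$. For uniform $\pi$, each $\pi R_i$ is distributed as $R$. A union bound gives $(d+1)\,\mathbb P(Q(R)\ge0)\ge1$.

The sets $\{Q\ge0\}$ are homogeneous halfspaces in $\Phi$, so they form a class of VC dimension at most $d$. By the Sauer–Shelah lemma, there are at most $(\binom sr+1)^d\le2^{kd}$ of them. $\square$

### A.2 Proofs of Theorem 2 and Proposition 3

*Lower bound.* By symmetry, $p_{s,t}$ is also the probability that a fixed $t$-set serves a uniformly random $s$-set. If $\mathcal I$ is sufficient, Lemma 8 and a union bound give
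$$1\le\sum_{J\in\mathcal I}p_{s,|J|}\le|\mathcal I|\max_tp_{s,t}$$
for every $s$. Hence $|\mathcal I|\ge H_k$.

*Upper bound.* Fix $s$, and choose $t$ with $p_{s,t}\ge1/H_k$. Whether a $t$-set serves an $s$-set depends only on the size of their overlap. So some serving overlap size $r\ge1$ occurs with probability at least $1/(kH_k)$.

Draw $\lceil k^6H_k\rceil$ independent uniform $t$-sets. Say that a drawn set $J$ *hits* the pair $(I,\mathcal G_Q)$ if $|I\cap J|=r$ and $I\cap J\in\mathcal G_Q$. Given its size, $I\cap J$ is uniform. By Lemma 10, each draw therefore hits a given pair with probability at least $1/(k^3H_k)$.

There are at most $2^k\cdot2^{k(k^2-1)}=2^{k^3}$ pairs with $|I|=s$. Some pair is missed with probability at most $2^{k^3}e^{-k^3}<1$. Fix a draw that hits them all, and let $\mathcal I$ be the union of these draws over $s$. Then $|\mathcal I|\le2k^7H_k$.

Given $C$, $y$ and $I$, take $Q$ from Lemma 9 and a set $J\in\mathcal I$ that hits $(I,\mathcal G_Q)$. Then
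$$f_y(J)\ge f_y(I\cap J)\ge Q(I\cap J)\ge\rho(r,s)f_y(I).$$
Since $J$ serves $I$, we get $\alpha f_y(J)/c_J\ge f_y(I)/c_I$. By Lemma 7, $\mathcal I$ is sufficient.

*Proposition 3.* When $\gamma=0$, the set $J$ serves $I$ exactly when $J\supseteq I$ and $c_J\le\alpha c_I$. Necessity is Lemma 8. Sufficiency follows from Lemma 7 and the monotonicity of $f_y$. $\square$

### A.3 Proof of Theorem 4

The first case follows from Theorem 5(a), whose proof below is independent of this one. Assume that we are in any other case.

Since $\mathrm{rec}\le1$, condition (2) implies $\alpha\,\mathrm{prec}^\kappa\mathrm{rec}^{1-\kappa}\ge1$. Every admissible pair therefore has $\mathrm{prec}\ge\pi_0:=\alpha^{-1/\kappa}$. It also has $\mathrm{rec}\ge\phi_0>0$, where $\phi_0=\alpha^{-1/(1-\kappa)}$ if $\kappa<1$. If $\kappa=1$, we can take $\phi_0=\phi$, by (2) and $\mathrm{prec}\le1$.

Let $E(p)$ be the inner infimum in the definition of $E$. Admissible pairs exist, since $\zeta=\xi$ is one. They satisfy $\mathbb P(\zeta=1)\ge p\phi_0$, so admissibility is preserved under limits in which $p$ stays away from zero. By compactness, the infimum is attained and $E(p)$ is lower semicontinuous on $(0,1]$.

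For $s\ge2$, a $t$-set serves an $s$-set with overlap $r\ge1$ exactly when
$$\alpha\gamma\,(r/t)^\kappa(r/s)^{1-\kappa}+(1-\gamma)\frac{r-1}{s-1}\ge1. \tag{5}$$
Associate with $(r,s,t)$ the law of $(\xi,\zeta)$ that gives the outcomes $11,10,01,00$ the probabilities $(r,\,s-r,\,t-r,\,k-s-t+r)/k$. By Stirling's formula, overlap $r$ has probability
$$\binom{k}{r,\ s-r,\ t-r,\ k-s-t+r}\Big/\left[\binom ks\binom kt\right]=e^{-k\,\mathrm{MI}(\xi;\zeta)+O(\log k)}, \tag{6}$$
uniformly in $r,s,t$.

*Lower bound on the rate.* Since $(r-1)/(s-1)\le r/s$, condition (5) implies that the associated pair is admissible. By (6), $\max_tp_{s,t}\le e^{-kE(s/k)+O(\log k)}$. Letting $s/k\to p$ and using lower semicontinuity gives $\liminf k^{-1}\log H_k\ge E(p)$ for every $p$.

*Upper bound on the rate.* For $s=1$ we have $p_{1,1}\ge1/k$. For $s\ge2$, let $(P_{ab})$ be a law attaining $E(s/k)$, and set
$$r=\min\{s,\lceil kP_{11}\rceil+1\},\qquad t=r+\lfloor kP_{01}\rfloor .$$
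Then $r/t\ge\mathrm{prec}$ and $r/s\ge(r-1)/(s-1)\ge\mathrm{rec}$, so (5) holds. Each of the four probabilities has changed by $O(1/k)$, so the mutual information has changed by $O(k^{-1}\log k)$. By (6), $\log H_k\le kE+O(\log k)$. Theorem 2 now gives the stated limit.

*Positivity.* Take $p=\pi_0/e$, and for an admissible pair put $u=\mathrm{prec}/p\ge e$. Binary relative entropy satisfies $\mathrm{KL}(a\|p)\ge a\log(a/p)-a+p$. Since $\mathbb P(\zeta=1)=p\,\mathrm{rec}/\mathrm{prec}$,
$$\mathrm{MI}(\xi;\zeta)\ge\mathbb P(\zeta=1)\,\mathrm{KL}(\mathrm{prec}\,\|\,p)\ge p\;\mathrm{rec}\,\Big(\log u-1+\frac1u\Big)\ge\frac{\pi_0\phi_0}{e^2}.$$
For $\kappa=1$ this equals $\phi/(e^2\alpha)$.

*Explicit upper bound.* For $\kappa=1$, the pair with $\mathrm{prec}=1$ and $\mathrm{rec}=\phi$ is admissible. Let $\mathsf h$ be binary entropy, and put $x=p\phi$. The mutual information of this pair is
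$$\mathsf h(x)-p\,\mathsf h(\phi)\le\mathsf h(x)+x\log\phi\le\log(1+\phi).\qquad\square$$

### A.4 Proof of Theorem 5

Put $V_0=\operatorname{Var}(Y)/N$ and $\varphi(x)=v+(1-v)/(1+x)$. The function $\varphi$ is convex and strictly decreasing. Let $\mu_n$ be the spectral measure of $C^{1/2}F(n)C^{1/2}/N$ at the unit vector in the direction of $C^{1/2}\beta$. Then (1) reads
$$V(n)=V_0\int\varphi\,d\mu_n. \tag{7}$$
If $C\beta=\omega\beta$, Jensen's inequality gives
$$V(n)\ \ge\ V_0\,\varphi\Big(\frac{\omega}{N\|\beta\|^2}\sum_In_If_\beta(I)\Big). \tag{8}$$
For $x>0$, we also have
$$\frac{\varphi(\gamma x)}{\varphi(x)}=1+\frac{(1-\gamma)(1-v)}{x^{-1}+\gamma+v+\gamma vx}\le1+\frac{(1-\gamma)(1-v)}{(\sqrt\gamma+\sqrt v)^2}=\Lambda(\gamma,v), \tag{9}$$
with equality at $x^*=(\gamma v)^{-1/2}$.

(a) Given $n$, let $n'$ sample each singleton $\{i\}$ exactly $\sum_{I\ni i}n_I$ times. By additivity, the two allocations cost the same. Since $C_I^\dagger\preceq\gamma^{-1}\operatorname{diag}(\mathbf 1_I)$, we have $F(n')\succeq\gamma F(n)$. Thus $V(n'/\gamma)\le V(n)$, which proves sufficiency. This step also holds for $\gamma=1$. Moreover, (7) and (9) give
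$$V(n')\le V(\gamma n)=V_0\int\varphi(\gamma x)\,d\mu_n(x)\le\Lambda\,V(n).$$

(b) Fix $1\le\alpha<1/\gamma$. By Section A.3, for large $k$ there is an $s\ge2$ with $|\mathcal I_k|\max_tp_{s,t}<1$. So some $s$-set $I$ is served by no member of $\mathcal I_k$.

Take the planted matrix for $I$, with $\beta=\mathbf 1_I$ and $B=x^*sN$. Choose $\sigma^2$ so that the unexplained fraction is $v$. Spending the whole budget on $I$ gives variance $V_0\varphi(x^*)$.

By (4), every $J\in\mathcal I_k$ has $f_\beta(J)<|J|/(\alpha\gamma)$. Applying (8) with $\omega=\gamma$ gives $\mathcal V_B(\mathcal I_k)\ge V_0\varphi(x^*/\alpha)$. Now let $\alpha\uparrow1/\gamma$ and use the equality case of (9). $\square$

### A.5 Proof of Theorem 6

We use two published results.

- **Petrank (1994).** For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic. We call these the *yes* and *no* cases.
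- **Raz (1998).** If a two-player one-round game has value at most $1-\delta_1<1$, its $\ell$-fold parallel repetition has value at most $e^{-c\ell}$. Here $c>0$ depends only on $\delta_1$ and the sizes of the answer sets.

Fix a small rational $\eta$ with $0<\eta<\min\{1/8,1-\gamma\}$.

#### A.5.1 The instance

Consider the following game on a graph with no isolated vertices. One player receives a uniform edge and names one of its six proper colorings. The other receives a uniform endpoint of that edge and names a color. They win if they agree on that endpoint. In the no case, the value is at most $1-\delta_0/2$. Repeat the game a constant number $\ell$ of times, so that the value in the no case is at most $\eta^4\gamma/16$.

Let $U$ be the set of $\ell$-tuples of edges. Each $u\in U$ has $q=6^\ell$ possible answers, or *labels*. It also has $2^\ell$ *neighbors* $w$, which are its tuples of endpoints. A map $\pi_{uw}$ sends each label of $u$ to the answer that it requires at $w$, and this map is exactly $2^\ell$-to-one.

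Let $\Omega$ be the set of pairs $(u,a)$ with $a$ a label of $u$. For $\mu\in\mathbb R^\Omega$, write $\mu_u$ for the row $(\mu_{ua})_a$. Let $\mathcal W$ be the subspace of those $\mu$ for which

1. all rows have the same sum, and
2. for each $w$, the pushforward of $\mu_u$ under $\pi_{uw}$ is the same for all $u$ that have $w$ as a neighbor.

This subspace contains $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$, and put
$$K=\frac{4q}{\eta^3\gamma},\qquad m=1+\lceil K/\eta\rceil,\qquad G=\gamma\,\mathrm{Id}+\frac\eta{|U|}\mathbf 1\mathbf 1^\top+K\Pi .$$
The eigenvalues of $G$ lie in $[\gamma,1+K]$.

Create a block of $m$ raters for each $j\in\Omega$, so that $k=qm|U|$. Let $P=\mathbf 1_m\mathbf 1_m^\top/m$, and let $D$ be diagonal with $D_{jj}=(m-G_{jj})/(m-1)\in[1-\eta,2]$. Define
$$C=G\otimes P+D\otimes(\mathrm{Id}_m-P).$$
This matrix has unit diagonal and spectrum in $[\gamma,1+K]$. It satisfies $C\mathbf 1=\omega\mathbf 1$ with $\omega=\gamma+\eta q$.

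Set $\beta=\mathbf 1$ and $\sigma^2=\omega kv/(1-v)$, so that the unexplained fraction is $v$. Choose constant positive integers $N$ and $b$ such that $x_0=\omega b/N$ is within $\eta$ of $\sqrt{\gamma/v}$. Put $B=bk$. The instance is rational and computable in polynomial time.

#### A.5.2 The yes case

Start from a proper coloring, and permute the three colors independently in each of the $\ell$ coordinates. This gives $q$ strategies that always win. Together they use each label of each $u$ exactly once. So they partition $\Omega$ into $q$ sets of size $|U|$ whose indicators lie in $\mathcal W$.

The corresponding unions of blocks $I_1,\dots,I_q$ partition $[k]$ and satisfy $\mathbf 1_{I_i}^\top C\mathbf 1_{I_i}=(\gamma+\eta)|I_i|$. Sample each $I_i$ exactly $b$ times, at total cost $B$.

Add the labeled-sample mean of $Y-\tau\mathbf 1^\top X$ to the $q$ sample means of $\tau\mathbf 1_{I_i}^\top X$. This estimator is unbiased, with variance
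$$\frac{\sigma^2+(1-\tau)^2\omega k}N+\frac{\tau^2(\gamma+\eta)k}b .$$
Minimizing over $\tau$ gives
$$\mathcal V_B\le V_{\rm yes}:=V_0\,\varphi\big(x_0/(\gamma+\eta)\big). \tag{10}$$

#### A.5.3 The no case

**Lemma 11.** *In the no case, $f_{\mathbf 1}(I)\le|I|/(1-7\eta)$ for every $I\subseteq[k]$.*

*Proof.* Define $\psi(x)=\inf_{0<t\le1}\{x^2(1/t-1+\gamma)+t\}$. The coefficient of $x^2$ is at least $\gamma/t$ and at least $1/t-1$. So the AM–GM inequality gives
$$\psi(x)\ge2\sqrt\gamma\,|x|,\qquad\psi(x)\ge2|x|-x^2. \tag{11}$$

Let $z$ be supported on $I$, and let $\lambda\in\mathbb R^\Omega$ be its vector of block means. If $I$ contains a fraction $t_j>0$ of block $j$, then the squared norm of $z$ on that block is at least $m\lambda_j^2/t_j$. If $t_j=0$, then $\lambda_j=0$. Put $\Delta=\Pi\lambda$ and $L=\mathbf 1^\top\lambda/|U|$. Using $D_{jj}\ge1-\eta$, we obtain
$$\frac{z^\top Cz}{1-\eta}+|I|\ \ge\ m\Big(\sum_uS_u+\eta|U|L^2\Big),\qquad S_u:=\sum_a\psi(\lambda_{ua})+K\|\Delta_u\|_2^2. \tag{12}$$
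We claim that
$$\sum_uS_u+\eta|U|L^2\ge2(1-3\eta)|U|L. \tag{13}$$
This is immediate if $L\le0$ or $L\ge2/\eta$, so assume that $0<L<2/\eta$.

Let $\mu=\lambda-\Delta\in\mathcal W$. Since $\Delta\perp\mathbf 1$, each row of $\mu$ sums to $L$. Let $L_u=\sum_a\lambda_{ua}$, and call $u$ *bad* if $S_u<2(1-2\eta)L_u$. Call a label $a$ of $u$ *heavy* if $|\lambda_{ua}|>2\eta$, and *light* otherwise.

*Structure of a bad row.* If $u$ is bad, then $L_u>0$, and (11) gives
$$\|\lambda_u\|_1\le\frac{L_u}{\sqrt\gamma},\qquad\sum_{a\text{ light}}|\lambda_{ua}|\le\frac{1-2\eta}{1-\eta}L_u\le(1-\eta)L_u. \tag{14}$$
So $u$ has a heavy label, and hence $L_u\ge2\eta\sqrt\gamma$. It follows that
$$\|\Delta_u\|_1^2\le q\|\Delta_u\|_2^2\le\frac{2qL_u}K=\frac{\eta^3\gamma L_u}2\le\Big(\frac{\eta L_u}2\Big)^2. \tag{15}$$
Since $|L_u-L|\le\|\Delta_u\|_1$, we get $L_u\le2L<4/\eta$. By (14), $u$ has at most $2/(\eta^2\sqrt\gamma)$ heavy labels.

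*Few rows are bad.* Let $\nu_w$ be the common pushforward of the rows of $\mu$ at $w$. It is nonzero, since its entries sum to $L$. Consider the following randomized strategy. At $w$, draw an answer with probabilities proportional to $|\nu_w|$. At a bad $u$, independently draw a uniform heavy label. At any other $u$, answer arbitrarily.

Fix a bad $u$ and a neighbor $w$. Let $A$ be the image of the heavy labels of $u$ under $\pi_{uw}$. All labels outside $\pi_{uw}^{-1}(A)$ are light, so (14) and (15) give
$$\nu_w(A)\ge L_u-(1-\eta)L_u-\|\Delta_u\|_1\ge\frac{\eta L_u}2,\qquad\|\nu_w\|_1\le\|\mu_u\|_1\le\frac{2L_u}{\sqrt\gamma}.$$
The answer at $w$ thus lies in $A$ with probability at least $\eta\sqrt\gamma/4$. Given this, the answer at $u$ matches it with probability at least $\eta^2\sqrt\gamma/2$.

So the players win on $(u,w)$ with probability at least $\eta^3\gamma/8$. The game has value at most $\eta^4\gamma/16$, so at most $\eta|U|/2$ rows are bad. Each of them has $L_u\le2L$. Therefore
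$$\sum_uS_u\ge2(1-2\eta)\sum_{u\text{ not bad}}L_u\ge2(1-2\eta)(1-\eta)|U|L,$$
which proves (13).

Since $\mathbf 1^\top z=m|U|L$, inequalities (12) and (13) give
$$|I|\ge2(1-3\eta)\mathbf 1^\top z-\frac{z^\top Cz}{1-\eta}.$$
Maximizing over $z$ supported on $I$ yields $|I|\ge(1-3\eta)^2(1-\eta)f_{\mathbf 1}(I)\ge(1-7\eta)f_{\mathbf 1}(I)$. $\square$

#### A.5.4 Completing the proof

(a) In the no case, Lemma 11 and (8) give
$$\mathcal V_B\ge V_{\rm no}:=V_0\,\varphi\big(x_0/(1-7\eta)\big).$$
As $\eta\to0$, we have $x_0\to\gamma x^*$. By (9) and (10), $V_{\rm no}/V_{\rm yes}\to\Lambda$. Take $\eta$ small enough that $V_{\rm no}>(1+\eta)\Lambda'V_{\rm yes}$ and $\alpha(\gamma+\eta)<1-7\eta$, and put $K_0=1+K$. An approximation of $\mathcal V_B$ within a factor $\Lambda'$ then distinguishes the two cases.

(b) In the no case, the same argument shows that every allocation of cost at most $\alpha B$ has variance at least $V_0\varphi(\alpha x_0/(1-7\eta))>V_{\rm yes}$. In the yes case, the required allocation has variance at most $V_{\rm yes}$. Evaluating (1) at the output therefore distinguishes the two cases.

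(c) Suppose that such a procedure exists. Draw independent $\vartheta,\vartheta'\sim\mathcal N(0,T)$, where $1/T=\eta\min\{Nk/\omega,\,N/\sigma^2\}$. Run the procedure on Gaussian data with $\mathbb EX=\vartheta\mathbf 1$ and $\mathbb EZ=\vartheta'$. The target is $\mathbb EY=k\vartheta+\vartheta'$.

Let $J_1,J_2,\dots$ be the sets of raters eventually queried on the unlabeled inputs, so that $\sum_i|J_i|\le B$. *Accept* the graph if some $J_i$ has $f_{\mathbf 1}(J_i)>|J_i|/(1-7\eta)$. By Lemma 11, we never accept in the no case.

Each query is chosen from earlier observations and independent randomness. So the likelihood of the transcript is proportional to the product, over inputs, of the Gaussian densities of the observed coordinates. Given the exact observed values, the posterior variance of the target is therefore
$$\frac{k^2}{T^{-1}+Nk/\omega+\sum_if_{\mathbf 1}(J_i)}+\frac1{T^{-1}+N/\sigma^2}.$$
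When we do not accept, this is at least $V_{\rm no}/(1+\eta)$.

The procedure's mean-squared error, averaged over the prior, is at least the expected posterior variance. In the yes case, it follows that
$$\mathbb P(\text{do not accept})\le(1+\eta)\Lambda'\,V_{\rm yes}/V_{\rm no},$$
which is a constant less than one.

The procedure reads polynomially many bits of at most $(N+B)(k+1)$ jointly Gaussian variables. These bits can be sampled in polynomial time to within any fixed total variation error. Such an error cannot cause acceptance in the no case, because Lemma 11 holds for every set. We thus have a randomized polynomial-time algorithm with one-sided error for an NP-hard problem, and NP = RP. $\square$
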